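# The colored knapsack problem: hard instances and tight bounds for pure dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Colored Knapsack Problem (CKP) asks for a most profitable packing that can be arranged with no two neighboring items of the same color. For $n$ items and capacity $b$, the dynamic programs in the literature take $O(bn^4)$ and $O(b^2n^3)$ time, against $O(bn)$ without colors. We determine how far the first bound can be lowered by *pure* dynamic programs, that is, by arbitrary recursions that use the profits only through additions and maximizations. For every fixed $h$, all large $n$ and every $n^2\le b\le n^h$, we construct an explicit two-color instance on which every such program needs $\Omega(bn^2)$ additions. More generally, suppose that at most $k\le n$ items fit in the knapsack, that $k$ exceeds a constant depending on $h$, and that $kn\le b\le n^h$. Then the worst-case number of operations is $\Theta(bnk)$, and the upper bound holds for any number of colors. In the same range, with two colors, randomization with one-sided error lowers this to $\Theta(bn\sqrt k)$. The lower bounds need no complexity assumption. They do not cover algorithms that branch on the profits.

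**Keywords:** Combinatorial Optimization, Knapsack Problem, Dynamic Programming, Tropical Circuits, Lower Bounds

## 1. Introduction

Consider a set $\mathcal I$ of $n$ items and a capacity $b\in\mathbb Z_{>0}$. Item $i$ has a weight $w_i\in\mathbb Z_{>0}$, a profit $p_i\in\mathbb Z$ and a color $\kappa_i\in\{1,\dots,m\}$. We write $\mathcal I_c$ for the set of items of color $c$, and $v(S)=\sum_{i\in S}v_i$ for any vector $v$. In the *Colored Knapsack Problem* (CKP) of Ciccarelli, Helber and Mühmer [10], a set is feasible if it fits in the knapsack and can be ordered so that neighboring items have different colors. By a characterization of Borges et al. [5], the problem reads

$$\mathrm{OPT}(p)=\max\big\{p(S)\ :\ S\subseteq\mathcal I,\ \ w(S)\le b,\ \ |S\cap\mathcal I_c|-|S\setminus\mathcal I_c|\le1\ \text{ for all }c\big\}.$$

Dropping the *color constraints* gives the classical Knapsack Problem (KP). A color is *critical* for $S$ if its constraint holds with equality. Throughout, $k\le n$ is an upper bound on the number of items in any set of weight at most $b$. An *instance* consists of the weights, the colors and the capacity, while the profits are left as inputs.

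A *pure dynamic program* for an instance, also called a $(\max,+)$ circuit, is a sequence of operations. Each takes the sum or the maximum of two operands, which are profits, real constants or earlier results. The last result is the output. The sequence may depend on the instance in any way, but not on the profits. The program is *sound* if its output is at most $\mathrm{OPT}(p)$ for all positive integer profits, and *exact* if equality holds for all of them. A *randomized* program is a distribution over finitely many sound programs that, for each such $p$, outputs $\mathrm{OPT}(p)$ with probability at least $1/2$.

The following example, with $b=7$, shows why colors cost states.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_i$ | 1 | 2 | 3 | 3 | 4 | 1 |
| $\kappa_i$ | 1 | 1 | 1 | 1 | 2 | 2 |

The sets $\{1,2,5\}$ and $\{3,4,6\}$ are feasible. Their initial parts $\{1,2\}$ and $\{3\}$ have the same weight, so Bellman's recursion for the KP merges them into one state. In the CKP, this would create the infeasible set $\{1,2,4,6\}$. Such an argument concerns only one order of the items. A pure program may use many orders, share states among them, and combine whole tables, so a lower bound must account for all these possibilities.

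### 1.1. Motivation and related problems

The CKP is the pricing problem of colored bin packing [5, 10]. At the root node of column generation, the instance stays fixed and only the profits change, which is the setting of our model. Megiddo [18] studies the KP with fixed weights.

Ciccarelli et al. [10] give two algorithms, $\mathtt{DP}_1$ and $\mathtt{DP}_2$, with running times $O(bn^4)$ and $O(b^2n^3)$. Without their profit-dependent dominance and fathoming rules, which the running time analysis does not use, both are pure. Ciccarelli and Furini [9] turn them into approximation schemes. Boyer and Salazar-Aguilar [7] propose a more compact state that is faster in practice but leaves the worst case at $O(bn^4)$.

It is also shown in [10] that the linear relaxation of the CKP can be solved in linear time, like that of the KP, because the critical color can be predicted. One may therefore hope that a better recursion reaches the $O(bn)$ bound of the KP. We show that no pure one does, even though the critical color is the same in all the packings we use.

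To our knowledge, no earlier lower bound separates the two problems in this way. The KP lower bounds of Chvátal [8] and Alekhnovich et al. [1] concern other models and use very large weights. Conditional bounds inherited from the KP cannot exceed $bn$, and the $(\min,+)$-convolution hypothesis behind several of them has been refuted [2]. Lower bounds for pure programs go back to Jerrum and Snir [12]. We refer to Jukna [13] for a survey, and to Korhonen [15] and Kluk and Nederlof [14] for results on graph problems.

Our proofs use several known ideas. Section 2 is the standard exchange argument for monotone circuits [12, 13]. The weights come from the classical power-sum construction of sets with distinct $h$-fold sums, sets of the kind studied by Bose and Chowla [6]. Lemma 5 is a two-dimensional use of Lubell's chain argument [17]. Lemma 7 adapts to sets of a fixed size an argument of Linial and Radhakrishnan [16], which rests on the work of Alon and Füredi [3]. Alon, Kumar and Volk [4] use related covering bounds against multilinear circuits. What is new here is the instance, and a trade-off that lets a counting bound and a covering bound be multiplied without loss.

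### 1.2. Paper outline and contributions

Our lower bounds hold for every fixed integer $h\ge2$ and all integers $n,k,b$ with

$$2000(4h+2)\le k\le n,\qquad kn\le b\le n^h. \tag{1}$$

All hidden constants depend only on $h$, and we make no attempt to optimize them.

Section 2 shows that each addition cuts the items into three parts, and fixes the weight and the color surplus in each part. Section 3 constructs the instances. They have two colors and contain many identical light items, called separators.

Section 4 contains the main results. On these instances, every exact program needs $\Omega(bnk)$ additions (Proposition 1), and every randomized program needs $\Omega(bn\sqrt k)$ (Proposition 2). The idea is the following. An addition whose cut leaves all separators on one side is useful for few choices of the other items. Moving $s$ separators across the cut can make it useful for about $s$ times as many choices. However, about $s$ such additions are then needed to handle every choice of separators, so the two effects cancel.

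Section 5 certifies that both bounds are tight, by means of two short recursions. The first is deterministic and allows any number of colors. The second is randomized and is for two colors. In particular, the least exponent $\beta$ for which deterministic pure programs solve the CKP in $O(bn^\beta)$ operations is exactly $2$. Section 6 concludes.

## 2. Properties of pure dynamic programs for the CKP

Let $g_i=1$ if $\kappa_i=1$, and $g_i=-1$ otherwise. We call $\ell_i=w_i+g_i\ge0$ the *length* of item $i$. Every feasible set satisfies $g(S)\le1$, and hence $\ell(S)\le b+1$. A set is *tight* if $w(S)=b$ and $g(S)=1$. A tight set is feasible, since color 1 is critical and every other color is in the minority.

A *derivation* of a program is a tree obtained by unfolding the output, keeping both operands of each addition and one operand of each maximization. It *produces* the vector $x$ in which $x_i$ counts the leaves labeled $p_i$. The output of the program is the maximum, over its finitely many derivations, of $p^\top x$ plus the constants at the leaves. We identify a set $S$ with its incidence vector $\mathbf 1_S$.

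**Lemma 1.** *Every vector produced by a sound program is a set $S$ with $w(S)\le b$ and $\ell(S)\le b+1$. An exact program produces every tight set. A randomized program produces each tight set with probability at least $1/2$.*

*Proof.* Let $v$ be a nonnegative integer vector, take $p=Mv+\mathbf 1$, and let $M\to\infty$. Soundness implies that $v^\top x\le\max\{v(S):S\text{ feasible}\}$ for every produced $x$. Taking for $v$ the unit vectors, $w$ and $\ell$ proves the first claim.

Now let $S$ be tight and $p=M\mathbf 1_S+\mathbf 1$, so that $\mathrm{OPT}(p)\ge M|S|$. No proper superset of $S$ is produced, because it would be too heavy. A sound program that does not produce $S$ therefore outputs at most $M(|S|-1)$ plus a term independent of $M$. For large $M$ this is less than $\mathrm{OPT}(p)$, which proves the other two claims. ∎

A *split* $\sigma$ is an ordered partition $(X_1,X_2,X_3)$ of $\mathcal I$, with empty parts allowed, together with integers $\omega_e,\lambda_e$ for $e=1,2,3$. A set $S$ *agrees* with $\sigma$ if $w(S\cap X_e)=\omega_e$ and $\ell(S\cap X_e)=\lambda_e$ for all $e$. The next lemma replaces a program by a family of splits.

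**Lemma 2.** *For every sound program with $G$ additions, there is a family $\Sigma$ of at most $2G$ splits with the following property. If $S$ is a produced tight set, $y\subseteq S$, and $2\le j\le|y|$, then $S$ agrees with a split in $\Sigma$ such that*

$$|y\cap X_2|\ \le\ |y\cap X_1|\ <\ j\ \le\ |y\cap X_1|+|y\cap X_2|. \tag{2}$$

*Proof.* Fix an addition that occurs in a derivation of a tight set. Each such occurrence partitions its tight set $S$ into the items $R_1$ and $R_2$ below the two operands, and the remaining items $R_3$. Let $(R'_1,R'_2,R'_3)$ come from another such occurrence of the same addition, and let $e\in\{1,2\}$. Replacing the subtree that produces $R_e$ by the one that produces $R'_e$ gives a derivation of $\mathbf 1_S-\mathbf 1_{R_e}+\mathbf 1_{R'_e}$. Since $S$ is tight, Lemma 1 yields

$$R'_e\cap(S\setminus R_e)=\emptyset,\qquad w(R'_e)\le w(R_e),\qquad \ell(R'_e)\le\ell(R_e).$$

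By symmetry, both inequalities are equalities. By tightness, these equalities also hold for $e=3$.

For $e=1,2$, let $X_e$ be the union of the sets $R_e$ over all these occurrences, and let $X_3$ contain the other items. The disjointness above gives $X_1\cap X_2=\emptyset$ and $S\cap X_e=R_e$ for all $e$. We thus obtain one split with which all these tight sets agree. We put it in $\Sigma$, together with the split obtained by exchanging the indices 1 and 2.

Given $S$, $y$ and $j$, take a derivation of $S$ and a deepest node with at least $j$ items of $y$ below it. This node is neither a leaf nor a maximization. It is therefore an addition with fewer than $j$ items of $y$ below each operand, and one of its two splits satisfies (2). ∎

## 3. A family of hard CKP instances

Let $n,k,b$ satisfy (1). Set

$$K=\lfloor k/2000\rfloor,\qquad W=\lfloor b/(1000K)\rfloor,$$

and let $N$ be a prime in $[n/20,n/10]$, which exists by Bertrand's postulate. Then $K=\Theta(k)$ and

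$$K\ge4h+2,\qquad N\ge100K,\qquad 2N\le W\le n^h,\qquad 1000KW\le b\le2000KW.$$

We first choose the residues of the lengths modulo $W$. Let $U=N(hN)^{h-1}$, and for $r=0,\dots,N-1$ put

$$v_r=\sum_{j=1}^h(r^j\bmod N)\,(hN)^{h-j},\qquad a_r=\lfloor v_rW/U\rfloor .$$

**Lemma 3.** *The numbers $a_r$ are distinct and lie in $[0,W)$. For each residue modulo $W$, there are $O(n^h/W)$ sets $H$ of $h$ indices for which $\sum_{r\in H}a_r$ has that residue.*

*Proof.* The first term of $v_r$ is $rU/N$. The other terms sum to at most

$$(N-1)\frac{(hN)^{h-1}-1}{hN-1}\le \frac U{2N}.$$

Hence $0\le v_r<U$ and $v_{r+1}-v_r\ge U/(2N)$. As $W\ge2N$, the first claim follows.

Adding $h$ of the numbers $v_r$ causes no carries in base $hN$. Thus $\sum_{r\in H}v_r$ determines the first $h$ power sums of $H$ modulo the prime $N>h$. By Newton's identities, these determine the polynomial $\prod_{r\in H}(x-r)$ over $\mathbb F_N$, and hence $H$.

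A residue leaves $h$ possible values for $\sum_{r\in H}a_r\in[0,hW)$. Each value confines $\sum_{r\in H}v_r$ to an interval of length $hU/W$. There are therefore at most $h(hU/W+1)=O(n^h/W)$ sets $H$. ∎

The instance has the following items. Each set $Y_T$ contains one item for every $r=0,\dots,N-1$.

| Items | Number | Color | Weight | Length |
|---|---|---|---|---|
| $Y_T$, of type $T=1,2,3$ | $N$ each | 1 | $3TW+(-1)^Ta_r-1$ | $3TW+(-1)^Ta_r$ |
| $Y_4$, of type 4 | $N$ | 2 | $12W+a_r+1$ | $12W+a_r$ |
| fillers, $j=1,\dots,400K$ | $400K$ | 1 | $b-jW$ | $b+1-jW$ |
| separators $A$ | $40K$ | 2 | $1$ | $0$ |

These are $4N+440K\le n$ items. We reach exactly $n$ by adding items of weight $b$ and color 2, which play no further role. Every item outside $A$ weighs at least $2W$, so at most $1040K\le k$ items fit in the knapsack.

Let $Y=Y_1\cup\dots\cup Y_4$. We will use three facts:

- Every item of $Y$ has length between $2W$ and $13W$.
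- An item of a higher type is longer than an item of a lower type by more than $W$.
- Every filler weighs more than $b/2$.

A *core* is a set $y\subseteq Y$ such that $10K<|y\cap Y_T|\le11K$ for every $T$, and $W$ divides $\ell(y)$. A core satisfies $0<\ell(y)\le11K(4+7+10+13)W<400KW$, so there is a filler of weight $b-\ell(y)$. It also satisfies $19K\le g(y)\le23K$.

A *completion* of $y$ is a set $z\subseteq A$ of $g(y)$ separators. Let $S(y,z)$ consist of $y$, $z$ and the filler of weight $b-\ell(y)$. Then $g(S(y,z))=1$ and $\ell(S(y,z))=b+1$, so $S(y,z)$ is tight.

To give all cardinalities the same importance, we assign to each $y\subseteq Y$ the *mass*

$$\mu(y)=\prod_{T=1}^4\binom{N}{|y\cap Y_T|}^{-1}.$$

**Lemma 4.** *The cores have total mass at least $K^4/W$.*

*Proof.* Independently for each type, choose a uniform integer in $(10K,11K]$ and then a uniform subset of that size. Each possible union $y$ has probability $\mu(y)/K^4$. Let $\xi_T$ be the sum of the numbers $a_r$ chosen in type $T$. Then $\ell(y)\equiv(\xi_2+\xi_4)-(\xi_1+\xi_3)\pmod W$. The two bracketed sums are independent and identically distributed. By the Cauchy–Schwarz inequality, they are congruent with probability at least $1/W$. ∎

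## 4. Two lower bounds for the CKP

### 4.1. The cores served by one split

We first show that the color surplus and the length on the sides of a balanced cut cannot both be concentrated. Fix $X\subseteq\mathcal I$ and two sides $P,Q\in\{X,\mathcal I\setminus X\}$, possibly equal. For integers $t$ and $u$, let $\mathcal E(t,u)$ be the family of sets $y\subseteq Y$ such that

- $y$ has between $9K$ and $11K$ items of each type;
- $y$ has at least $11.5K$ items in each of $X$ and $\mathcal I\setminus X$;
- $g(y\cap P)=t$ and $u\le\ell(y\cap Q)<u+W$.

**Lemma 5.** *The family $\mathcal E(t,u)$ has mass $O(K^2)$.*

*Proof.* We claim that every $y\in\mathcal E(t,u)$ admits distinct types $T,T'$ with

$$|y\cap Y_T\cap P|\ge K/6,\qquad |y\cap Y_{T'}\cap Q|\ge K/6, \tag{3}$$

where $T$ and $T'$ have different colors if $P\ne Q$. If $P=Q$, at least $K/2$ items of $y\cap P$ lie outside its most frequent type, so the two most frequent types will do. If $P\ne Q$, one side contains at least $4.5K$ items of $y$ of type 4. The other side contains at least $K/2$ items of $y$ of color 1, and so at least $K/6$ of a single type of that color. This proves the claim.

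Fix such a pair $(T,T')$, and fix the part $y_0$ of $y$ in the other two types. Let $\mathcal F$ consist of the members of $\mathcal E(t,u)$ that have this part $y_0$ and satisfy (3). Order $Y_T$ and $Y_{T'}$ independently and uniformly at random. Let $y(i,j)$ consist of $y_0$, the first $i$ items of $Y_T$ and the first $j$ items of $Y_{T'}$. Call $(i,j)$ a *hit* if $y(i,j)\in\mathcal F$, the $i$-th item of $Y_T$ lies in $P$, and the $j$-th item of $Y_{T'}$ lies in $Q$.

There is at most one hit. Suppose that $(i_1,j_1)$ and $(i_2,j_2)$ are two hits in lexicographic order, and pass from $y(i_1,j_1)$ to $y(i_2,j_2)$.

i) If $j_2>j_1$, items are only added, and one of them lies in $Q$. The length in $Q$ grows by more than $W$, which is impossible.

ii) Otherwise $i_2>i_1$ and $j_2\le j_1$. Within $P$, we gain $d\ge1$ items of type $T$ and lose $d'\ge0$ items of type $T'$. Since the value of $g$ on $P$ is unchanged, the two types have the same color and $d=d'$. Then $P=Q$, and the length in $Q$ changes by more than $dW$, which is again impossible.

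Each $y\in\mathcal F$ appears as some $y(i,j)$ with probability $\mu(y)/\mu(y_0)$. Given this event, the last items of the two prefixes are independent and uniform in $y\cap Y_T$ and $y\cap Y_{T'}$. By (3), $(i,j)$ is then a hit with probability at least $66^{-2}$. The expected number of hits is at most 1, so $\mu(\mathcal F)\le66^2\mu(y_0)$.

There are at most 12 pairs $(T,T')$. For each of them, the possible sets $y_0$ have total mass $(2K+1)^2$. Summing proves the lemma. ∎

We say that a split $\sigma$ *serves* a core $y$ if $S(y,z)$ agrees with $\sigma$ for at least one completion $z$, and

$$|y\cap X_1|\ge6K,\qquad|y\setminus X_3|\ge12K,\qquad|y\cap X_3|\ge12K.$$

We measure how deeply $\sigma$ cuts the separators by

$$s(\sigma)=1+\min\{|A\cap X_3|,\ |A\setminus X_3|\}.$$

The next lemma is the counting half of the trade-off.

**Lemma 6.** *For every split $\sigma$,*

$$\sum_{y\text{ served by }\sigma}\mu(y)\,|y\cap X_2|\ =\ O\!\left(\frac{s(\sigma)\,K^3}{nW^2}\right).$$

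*Proof.* If $S(y,z)$ agrees with $\sigma$, its filler lies in the unique part $X_e$ with $\omega_e>b/2$. This part depends only on $\sigma$. Among the two sides $X_3$ and $\mathcal I\setminus X_3$, let $Q$ be the one that does not contain this part, and let $P$ be one with $s(\sigma)-1$ separators. As $y$ ranges over the served cores, the following hold.

(a) The value $\ell(y\cap Q)$ is constant, because separators have length 0.

(b) For each $e$, the residue of $\ell(y\cap X_e)$ modulo $W$ is constant, because all fillers have congruent lengths.

(c) The value $g(y\cap P)$ stays in an interval of $s(\sigma)$ integers. Indeed, $\sigma$ fixes $g=\ell-w$ on $S(y,z)\cap P$ as well as the contribution of the filler, and $0\le|z\cap P|<s(\sigma)$.

A *deletion* consists of a served core $y$, an item $i\in y\cap X_2$, and sets $H_1\subseteq y\cap X_1$ and $H_3\subseteq y\cap X_3$, each made of $h$ items of a single type. Its *result* is $y'=y\setminus(H_1\cup\{i\}\cup H_3)$. We give the deletion the mass $\mu(y)$, and estimate the total mass of all deletions in two ways.

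Each of $y\cap X_1$ and $y\cap X_3$ has at least $K$ items of some type. Hence a served core $y$ has at least $\binom Kh^2|y\cap X_2|$ deletions.

For the upper estimate, we group deletions by their result. Removing one of $r\le11K$ items of a type multiplies the mass by $(N-r+1)/r\ge N/(22K)$. Therefore $\mu(y)\le(22K/N)^{2h+1}\mu(y')$.

By (b), the result $y'$ determines $\ell(H_1)$, $\ell_i$ and $\ell(H_3)$ modulo $W$. By Lemma 3, this leaves at most 4 choices for $i$, and $O(n^h/W)$ choices for each of $H_1$ and $H_3$. So each result comes from $O(n^{2h}/W^2)$ deletions.

Finally, only $2h+1\le K/2$ items are removed. This changes $g$ on $P$ by at most $2h+1$, and $\ell$ on $Q$ by at most $13(2h+1)W$. By (a) and (c), all results lie in a union of $O(s(\sigma))$ families $\mathcal E(t,u)$, taken with $X=X_3$. By Lemma 5, their total mass is $O(s(\sigma)K^2)$. Altogether,

$$\binom Kh^2\sum_{y\text{ served by }\sigma}\mu(y)\,|y\cap X_2|\ \le\ \Big(\frac{22K}N\Big)^{2h+1}\cdot O\Big(\frac{n^{2h}}{W^2}\Big)\cdot O\big(s(\sigma)K^2\big).$$

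The claim follows from $\binom Kh\ge(K/h)^h$ and $N\ge n/20$. ∎

We now apply this to a sound program with $G$ additions and its family $\Sigma$ from Lemma 2. A *level* is an integer $j$ with $12K<j\le14K$. For a core $y$ and a level $j$, let $\Sigma(y,j)$ be the set of splits in $\Sigma$ that satisfy (2) and with which some $S(y,z)$ agrees. Put

$$\Phi(y,j)=\sum_{\sigma\in\Sigma(y,j)}\frac1{s(\sigma)} .$$

Let $\overline\Phi$ be the average of $\Phi(y,j)$ over all cores and levels, weighted by $\mu(y)$.

Every split in $\Sigma(y,j)$ serves $y$, since (2) gives $|y\cap X_1|\ge j/2$, $|y\setminus X_3|\ge j$ and $|y\cap X_3|>40K-2j$. Moreover, a split belongs to $\Sigma(y,j)$ for at most $|y\cap X_2|$ levels $j$. There are $2K$ levels, so Lemmas 4 and 6 give

$$\frac{2K^5}{W}\,\overline\Phi\ \le\ \sum_{y,j}\mu(y)\Phi(y,j)\ \le\ \sum_{\sigma\in\Sigma}\frac1{s(\sigma)}\sum_{y\text{ served by }\sigma}\mu(y)\,|y\cap X_2|\ =\ O\Big(\frac{GK^3}{nW^2}\Big).$$

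Since $KW=\Theta(b)$ and $K=\Theta(k)$, we conclude that

$$G=\Omega\big(bnk\,\overline\Phi\big). \tag{4}$$

It remains to bound $\overline\Phi$ from below. For this we observe that, for fixed $y$ and $\sigma$, all completions $z$ for which $S(y,z)$ agrees with $\sigma$ satisfy one equation

$$|z\cap X_3|=t(y,\sigma). \tag{5}$$

Indeed, $y$ determines the filler, $\sigma$ fixes the weight in $X_3$, and separators have weight 1.

### 4.2. First lower bound: deterministic programs

An exact program must handle every completion of every core. The following lemma, which is the covering half of the trade-off, shows what this costs.

**Lemma 7.** *Let $d$ be an integer with $|A|/4\le d\le3|A|/4$. Suppose that every $d$-element set $z\subseteq A$ satisfies at least one of the equations $|z\cap Z_i|=t_i$, $i=1,\dots,L$, where $Z_i\subseteq A$. If $s_i=1+\min\{|Z_i|,|A\setminus Z_i|\}$, then $\sum_i1/s_i\ge1/4$.*

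*Proof.* Deleting equations only decreases the sum, so we may assume that none is redundant. It then suffices to show that $s_i\le4L$ for every $i$.

Suppose that $s_i>4L$, and let $z^*$ be a $d$-element set that satisfies only equation $i$. Both $Z_i$ and $A\setminus Z_i$ have at least $4L$ elements, so both $z^*$ and $A\setminus z^*$ have at least $2L$. Hence all row and column sums of the matrix

$$\begin{pmatrix}|z^*\cap Z_i|&|z^*\setminus Z_i|\\ |Z_i\setminus z^*|&|A\setminus(z^*\cup Z_i)|\end{pmatrix}$$

are at least $2L$. On one of its two diagonals, both entries are at least $L$. Otherwise, two entries smaller than $L$ would share a row or a column.

We can therefore find $L$ disjoint swaps, each exchanging an element of $z^*$ with an element outside $z^*$, which all increase or all decrease $|z^*\cap Z_i|$. For $\varepsilon\in\{0,1\}^L$, let $z(\varepsilon)$ be obtained from $z^*$ by performing the swaps selected by $\varepsilon$. The function

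$$F(\varepsilon)=\prod_{j\ne i}\big(|z(\varepsilon)\cap Z_j|-t_j\big)$$

is a polynomial in $\varepsilon$ of degree less than $L$, and $F(0)\ne0$. For $\varepsilon\ne0$, the set $z(\varepsilon)$ violates equation $i$, so it satisfies another one and $F(\varepsilon)=0$. Thus $\sum_\varepsilon(-1)^{\varepsilon_1+\dots+\varepsilon_L}F(\varepsilon)\ne0$. But every monomial of $F$ omits a variable and contributes zero to this sum, a contradiction. ∎

We can now prove our main result.

**Proposition 1.** *Fix $h\ge2$, and let $n,k,b$ satisfy (1). The instance of Section 3 has $n$ items, two colors and capacity $b$, and at most $k$ of its items fit in the knapsack. Every exact pure dynamic program for it performs $\Omega(bnk)$ additions.*

*Proof.* Fix a core $y$ and a level $j$. By Lemmas 1 and 2, every set $S(y,z)$ agrees with a split in $\Sigma(y,j)$. Hence the equations (5), for $\sigma\in\Sigma(y,j)$, cover all completions of $y$. Since $19K\le g(y)\le23K$ and $|A|=40K$, Lemma 7 gives $\Phi(y,j)\ge1/4$. The claim follows from (4). ∎

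Taking $k=n$ gives $\Omega(bn^2)$ for all large $n$ and $n^2\le b\le n^h$. The proof only distinguishes color 1 from the rest, so it remains valid if the items of color 2 are distributed among any number of other colors.

The bound also applies to network models of the pricing problem. Consider an acyclic network in which each arc carries at most one item. Suppose that its source–sink paths carry exactly the feasible sets, with no item repeated on a path. The longest path recursion is then an exact pure program with one addition per item arc. On our instances, such a network therefore has $\Omega(bnk)$ arcs, whereas $O(bn)$ suffice without colors.

### 4.3. Second lower bound: randomized programs

A randomized program may miss some completions in each run, so Lemma 7 no longer applies. We replace it by an anti-concentration estimate.

**Proposition 2.** *Fix $h\ge2$, and let $n,k,b$ satisfy (1). Every randomized pure dynamic program for the instance of Section 3 performs $\Omega(bn\sqrt k)$ additions in expectation.*

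*Proof.* Fix a core $y$ and a level $j$. We first show that a uniformly random completion satisfies (5) with probability $O(s(\sigma)^{-1/2})$.

Select each separator independently with probability $g(y)/|A|\in[1/4,3/4]$. By Stirling's formula, exactly $g(y)$ separators are selected with probability $\Omega(K^{-1/2})$. Conditioned on this event, we obtain a uniform completion. The numbers selected inside and outside $X_3$ are independent binomial variables, one with $s(\sigma)-1$ trials and the other with at least $20K$. They take two prescribed values with probability $O(s(\sigma)^{-1/2}K^{-1/2})$. Dividing proves the estimate.

Now draw the program and a uniform completion $z$ independently. By Lemmas 1 and 2, with probability at least $1/2$ the set $S(y,z)$ agrees with a split in $\Sigma(y,j)$. Since $s(\sigma)\le k$,

$$\frac12\ \le\ \mathbb E\sum_{\sigma\in\Sigma(y,j)}O\big(s(\sigma)^{-1/2}\big)\ \le\ O(\sqrt k)\ \mathbb E\,\Phi(y,j).$$

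Hence $\mathbb E\,\overline\Phi=\Omega(k^{-1/2})$. Taking expectations in (4) completes the proof. ∎

## 5. Two matching dynamic programs

The recursions in this section show that Propositions 1 and 2 are tight. They are valid for all capacities and all integer profits.

### 5.1. First dynamic program: pairing items of different colors

The first recursion counts the packed items that still wait for a partner of another color. This counter is similar in spirit to the deficit of [7], but no other item count has to be stored with it.

**Proposition 3.** *Every CKP instance in which at most $k$ items fit has an exact pure dynamic program with $O(bnk)$ operations, whatever the number of colors.*

*Proof.* Process the items sorted by color. Each packed item is declared an *opener*, a *closer* or a *single*. A state records the current item, the weight used (at most $b$), the number $r\in\{0,\dots,k\}$ of openers minus closers, and two bits. The bits say whether a single has been packed, and whether the current color has an opener.

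Within these ranges, an item may be skipped or packed as an opener. It may be packed as a single if there is none yet. It may be packed as a closer if $r\ge1$ and the current color has no opener. Each reachable state stores the largest profit with which it can be reached. The output is the maximum over the final states with $r=0$. There are $O(bnk)$ states, with at most four transitions each.

In a run that ends with $r=0$, each closer can be paired with a distinct opener of an earlier color. The packed set thus consists of pairs with different colors and at most one further item. It therefore satisfies all color constraints.

Conversely, take a feasible set and pair consecutive items in a valid ordering, leaving at most one single. In each pair, let the item of the earlier color be the opener. Items of the same color can exchange partners, so we may assume that closers precede openers within each color. This gives a valid run that ends with $r=0$. ∎

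### 5.2. Second dynamic program: iterating in random order

The second recursion applies the random permutation technique, described for the KP by He and Xu [11], to the color surplus.

**Proposition 4.** *Every two-color CKP instance in which at most $k$ items fit has a randomized pure dynamic program with $O(bn\sqrt k)$ operations.*

*Proof.* Process the items in uniformly random order. A state records the current item, the weight used (at most $b$) and the value $\delta$ of $g$ on the packed items. Keep only the states with $|\delta|\le4\sqrt k+1$, and maximize over the final states with $|\delta|\le1$. This program is sound and has $O(bn\sqrt k)$ operations.

Fix an optimal set. Divide it into at most $k/2$ pairs with different colors and at most one single. Condition on the two positions occupied by each pair. Which color comes first in each pair is then decided by independent fair coins. The earlier members of the pairs contribute to $\delta$ a simple random walk with at most $k/2$ steps, and so do the later members. By Kolmogorov's inequality, each walk leaves $[-2\sqrt k,2\sqrt k]$ with probability at most $1/8$. With probability at least $3/4$, all states of the optimal set are therefore kept. ∎

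## 6. Conclusions

We determined the worst-case cost of pure dynamic programming for the CKP in the range (1), up to a factor depending only on $h$. It is $\Theta(bnk)$ for deterministic programs, and $\Theta(bn\sqrt k)$ for randomized programs with one-sided error and two colors. Thus the factor $n^4$ in the running time of $\mathtt{DP}_1$ can be lowered to $n^2$, and no deterministic pure recursion goes further. Colors do not increase the complexity of the linear relaxation, but in this range they multiply the $O(bn)$ cost of Bellman's recursion by the number of items that fit.

Our lower bounds leave two questions open. The first concerns capacities below $kn$, where the residues in Lemma 3 eventually cannot be kept distinct. The second concerns algorithms whose operations depend on the profits, such as those with the dominance and fathoming rules of [7, 10]. Our results do not bound their running time. They do show that a deterministic $o(bn^2)$ guarantee would have to come from rules of this kind, or from other operations on the profits, and cannot come from a better choice of states alone.
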